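\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[numbers]{natbib}
\usepackage{mathtools}

\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\innerprod}[2]{\langle #1,#2 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{Worst-case complexity of proximal gradient methods\\ for sparse least trimmed squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The sparse least trimmed squares (SLTS) is a nonconvex estimator for robust high-dimensional regression.
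Yagishita showed that the proximal gradient method converges linearly to a local minimizer of a reformulation of the SLTS, with unspecified constants.
This paper makes that theorem nonasymptotic, without any randomness, strong convexity, or strict complementarity.
The set of trimmed samples changes only polynomially many times in the sample size, the stepsize bounds, and a scale ratio $K$ of the data.
With a simple stepsize rule, accuracy $\varepsilon$ is reached in $\widetilde O(\mu^{-1}(hK+\log(1/\varepsilon)))$ iterations, where $h$ is the number of retained samples and $\mu$ is the growth constant of the convex LASSO subproblems.
Since the limit need not be a local minimizer of the SLTS itself, we also give a single-loop method that converges linearly to one, with explicit polynomial bounds, whenever the responses are distinct.
For exact computation, neither the dependence on $K$ nor that on the separation of the responses can be made polylogarithmic unless $\mathrm{PLS}=\mathrm{FP}$.
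\end{abstract}

\section{Introduction}\label{sec:intro}
A few corrupted samples can ruin a least squares fit.
The least trimmed squares (LTS) of \citet{rousseeuw1984least} guards against them by fitting only the $h$ best of the $n$ samples.
For responses $y\in\mathbb{R}^n$ and covariates $X=(x_1,\ldots,x_n)^\top\in\mathbb{R}^{n\times d}$, write $\theta=(\beta_0,\beta)\in\mathbb{R}\times\mathbb{R}^d$ and $r(\theta)\coloneqq y-\beta_0\bm{1}-X\beta$.
The sparse LTS (SLTS) of \citet{alfons2013sparse} is
\begin{equation}\label{problem:SLTS}
    \underset{\theta}{\mbox{minimize}} \quad F(\theta)\coloneqq\frac{1}{4}T_h(r(\theta)) + \lambda\|\beta\|_1,
\end{equation}
where $\lambda>0$ and $T_h(r)$ is the sum of the $h$ smallest numbers among $r_1^2,\ldots,r_n^2$.
\citet{yagishita2024fast} showed that its global minimizers correspond to those of the sparse trimmed-regularized least squares (STRLS)
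\begin{equation}\label{problem:STRLS}
    \underset{z=(\theta,\alpha)}{\mbox{minimize}} \quad L(z)\coloneqq\frac{1}{2}\|r(\theta)-\alpha\|_2^2 + \frac{1}{2}T_h(\alpha) + \lambda\|\beta\|_1,
\end{equation}
to which the proximal gradient method (PGM) applies at a cost of $O(nd)$ per step.
The main result of that paper \citep[Theorem 3.1]{yagishita2024fast} states that the iterates converge to a local minimizer of \eqref{problem:STRLS}, with errors at most $Cq^t$ for some $C>0$ and $q\in(0,1)$.

That result comes from the Kurdyka--\L ojasiewicz inequality near the limit, so it does not say how long the method wanders among the $\binom{n}{h}$ subsets of samples.
The later analysis of \citet{yagishita2025proximal}, the local linear rate of \citet{liu2019refined} for a related model, and the finite convergence of trimming weights in \citet{yang2018general} are asymptotic in the same sense.
Explicit rates for hard thresholding methods are known under a corruption model and uniform eigenvalue conditions on subsamples \citep{bhatia2015robust}.
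Global methods for the LTS and its variants have worst-case bounds exponential in $d$ \citep{mount2014least,meng2026computation}.

This paper strengthens the theorem of \citep{yagishita2024fast} in two ways.
First, we bound the number of changes of the trimmed set for the unmodified PGM, and the number of iterates that are not close to an exact local minimizer (Theorem \ref{thm:general}).
For one admissible stepsize rule we obtain explicit values of $C$ and $q$ (Theorem \ref{thm:explicit}).
Second, we observe that a local minimizer of the STRLS need not give one of the SLTS, and we prove explicit linear convergence to a local minimizer of the SLTS for a PGM with single exchanges (Theorem \ref{thm:SLTS}).
It requires only distinct responses and allows an arbitrary design.
All bounds are deterministic.
They are pseudo-polynomial, and Theorem \ref{thm:hard} shows that this is unavoidable for exact computation unless $\mathrm{PLS}=\mathrm{FP}$.

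The closest analysis is that of \citet{lu2014iterative} for $\ell_0$-penalized problems, from which we take the idea of charging each change of the active set to a jump of the iterate.
There the penalty fixes the size of the jump.
Here it is proportional to an order statistic of the iterate, which has to be bounded from below.
Moreover, the iteration bounds in \citep{lu2014iterative}, like those of \citet{nutini2019active}, contain a nondegeneracy margin, which we avoid by moving a threshold slowly.
Exchanges of samples go back to \citet{hawkins1994feasible}, and comparing the models of nearly active pieces is due to \citet{pang2017computing}.
Bounds in terms of the separation of the data were proved for variants of $k$-means by \citet{harpeled2005fast}.

After fixing notation below, we study the local minimizers of the two problems in Section \ref{sec:structure}.
Section \ref{sec:PGM} states the convergence theorems, Section \ref{sec:exact} treats exact computation, and Section \ref{sec:conclusion} lists what remains open.
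The theorems are proved in Appendix \ref{sec:proofs}.

\subsection{Notation and Preliminaries}
Throughout, $\Lambda$ denotes a subset of $[n]\coloneqq\{1,\ldots,n\}$ of size $h$, and $v_\Lambda$ is the vector $v$ with its entries outside $\Lambda$ set to zero.
We have $F=\min_\Lambda F_\Lambda$ and $L=\min_\Lambda L_\Lambda$ for the coercive convex functions
\[
    F_\Lambda(\theta)\coloneqq\frac14\|r(\theta)_\Lambda\|_2^2+\lambda\|\beta\|_1,\qquad
    L_\Lambda(z)\coloneqq\frac12\|r(\theta)-\alpha\|_2^2+\frac12\|\alpha_\Lambda\|_2^2+\lambda\|\beta\|_1.
\]
With $A_\Lambda(\theta)\coloneqq r(\theta)-\frac12r(\theta)_\Lambda$, completing the squares gives
\begin{equation}\label{eq:split}
    L_\Lambda(\theta,\alpha)=F_\Lambda(\theta)+\frac12\|\alpha-A_\Lambda(\theta)\|_2^2+\frac12\|(\alpha-A_\Lambda(\theta))_\Lambda\|_2^2.
\end{equation}
Let $\sigma^2\coloneqq\min_{\beta_0}T_h(y-\beta_0\bm1)$.
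We assume $h<n$, $X\ne0$, and $\sigma>0$.
The excluded cases are elementary: $h=n$ gives the LASSO, $X=0$ gives a location problem that is solved by sorting, and $\sigma=0$ means that a constant model has objective value zero.

The \emph{margin} of $\Lambda$ at $v\in\mathbb{R}^n$ is $g_\Lambda(v)\coloneqq\min_{j\notin\Lambda}|v_j|-\max_{i\in\Lambda}|v_i|$.
We have $T_h(v)=\|v_\Lambda\|_2^2$ if and only if $g_\Lambda(v)\ge0$.
Moreover,
\begin{equation}\label{eq:margin}
    |g_\Lambda(v)-g_\Lambda(v')|\le2\|v-v'\|_\infty,\qquad g_\Lambda(v)+g_{\Lambda'}(v)\le0\quad(\Lambda\neq\Lambda').
\end{equation}
Distances are measured in the scaled norms
\[
    \|\theta\|^2\coloneqq n\beta_0^2+\|X\|_2^2\|\beta\|_2^2,\qquad\|z\|^2\coloneqq\|\theta\|^2+\|\alpha\|_2^2,
\]
where $\|X\|_2$ is the spectral norm, and subgradients are measured in the dual norms $\|\cdot\|_*$.
Note that $\|r(\theta)-r(\theta')\|_2\le\sqrt2\|\theta-\theta'\|$.
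In coordinates that make these norms Euclidean, the Hessians of
\[
    l(z)\coloneqq\frac12\|r(\theta)-\alpha\|_2^2\qquad\text{and}\qquad l_\Lambda(\theta)\coloneqq\frac14\|r(\theta)_\Lambda\|_2^2
\]
have their eigenvalues in $[0,3]$ and $[0,1]$, respectively.

Let $L_0$ be the objective value at the initial point of the algorithm under discussion, and set
\[
    \nu\coloneqq\min\Big\{\frac{\sigma}{2},\frac{\lambda}{\|X\|_2}\Big\},\qquad K\coloneqq\frac{L_0}{\nu^2},\qquad\delta\coloneqq\min_{i\ne j}|y_i-y_j|.
\]
The \emph{standard initial point} is the best constant model, together with the best $\alpha$ for it.
It is found by sorting $y$, and it has $L_0=\sigma^2/4$, so that $K$ equals
\[
    K_0\coloneqq\max\Big\{1,\frac{\sigma^2\|X\|_2^2}{4\lambda^2}\Big\}.
\]
For example, if the entries of $X$ and some $h$ of the responses lie in $[-1,1]$, then $K_0\le\max\{1,n^2d/(4\lambda^2)\}$, however large the other responses are.

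Finally, $\mu$ is the largest number in $(0,1]$ such that
\begin{equation}\label{eq:growth}
    F_\Lambda(\theta)-\min F_\Lambda\ge\mu\,\dist(\theta,\argmin F_\Lambda)^2\qquad\text{for all $\Lambda$ and $\theta$ with }F_\Lambda(\theta)\le L_0.
\end{equation}
It exists because a convex piecewise quadratic function that attains its minimum satisfies such an inequality on each sublevel set \citep[Proposition 8]{bolte2017error}.
This is the constant that governs the linear rate of the PGM for the ordinary LASSO in \citep{bolte2017error}.
It concerns each convex piece separately and is unrelated to ties between residuals.

\section{Local minimizers of SLTS and STRLS}\label{sec:structure}
We begin with the elementary relation between local minimizers and margins.

\begin{proposition}\label{prop:local}
\begin{enumerate}[(i)]
    \item If $\bar z$ is a local minimizer of $L$ and $g_\Lambda(\bar\alpha)\ge0$, then $\bar z$ minimizes $L_\Lambda$.
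    \item If $\bar z$ minimizes $L_\Lambda$ and $g_\Lambda(\bar\alpha)\ge2\rho>0$, then $L(z)\ge L(\bar z)$ for all $z$ with $\|\alpha-\bar\alpha\|_\infty\le\rho$.
\end{enumerate}
The same statements hold with $(L,L_\Lambda,z,\alpha)$ replaced by $(F,F_\Lambda,\theta,r(\theta))$.
\end{proposition}

\begin{proof}
In (i), $L_\Lambda\ge L$ with equality at $\bar z$, so $\bar z$ is a local minimizer of the convex function $L_\Lambda$.
In (ii), $L=L_\Lambda$ on the stated set by \eqref{eq:margin}.
The argument for $F$ is identical.
\end{proof}

We call a point with the property in the conclusion of (ii) a \emph{$\rho$-local minimizer} of the STRLS, or of the SLTS in the case of $F$.
It is an exact local minimizer, and $\rho$ is the size of the neighborhood.
The two problems do not have the same local minimizers.

\begin{example}\label{ex:spurious}
Let $h=2$, $X=(0,0,1)^\top$, and $y=(-1,1,3/4)$.
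The point $z^\circ$ with $\theta=0$ and $\alpha=(-1/2,1/2,3/4)$ minimizes $L_{\{1,2\}}$ and has margin $1/4$, so it is a local minimizer of the STRLS.
However, $4F(\beta_0,0)=(3/4-\beta_0)^2+(1-|\beta_0|)^2$ for small $|\beta_0|$, which has a strict local maximum at $\beta_0=0$.
\end{example}

The next proposition says that the retained residuals cannot all be small at a nearly stationary point, even if $d>n$.

\begin{proposition}\label{prop:floor}
For any $w\in\partial L_\Lambda(z)$, we have $\|\alpha_\Lambda\|_2+2\|w\|_*\ge\nu$.
For any $w\in\partial F_\Lambda(\theta)$, we have $\frac12\|r(\theta)_\Lambda\|_2+2\|w\|_*\ge\nu$.
In particular, $\min F_\Lambda\ge\nu^2$ and $K\ge1$.
\end{proposition}

\begin{proof}
Let $e=r(\theta)-\alpha$.
Since $w_\alpha=\alpha_\Lambda-e$, we have $\|e\|_2\le\|\alpha_\Lambda\|_2+\|w\|_*$.
If $\beta\ne0$, then $w_\beta=-X^\top e+\lambda s$ with $\|s\|_2\ge1$, and hence $\lambda/\|X\|_2\le\|e\|_2+\|w\|_*$.
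If $\beta=0$, then $\sigma\le\|r(\theta)_\Lambda\|_2\le\|e\|_2+\|\alpha_\Lambda\|_2$.
Either inequality gives the first claim.
The second follows because $(w,0)\in\partial L_\Lambda(\theta,A_\Lambda(\theta))$ by \eqref{eq:split}, and the last follows by taking $w=0$.
\end{proof}

To treat the SLTS directly, let $Q_\Lambda(\theta)$ and $P_\Lambda(\theta)$ be the minimum value and the minimizer of the model
\begin{equation}\label{eq:model}
    \theta'\mapsto l_\Lambda(\theta)+\innerprod{\nabla l_\Lambda(\theta)}{\theta'-\theta}+\|\theta'-\theta\|^2+\lambda\|\beta'\|_1.
\end{equation}
Thus $P_\Lambda$ is one soft-thresholding step for the LASSO on $\Lambda$.
The model majorizes $F_\Lambda$ and is $2$-strongly convex.
With $\Delta=\|P_\Lambda(\theta)-\theta\|$, these facts and its optimality condition give
\begin{equation}\label{eq:ista}
    F_\Lambda(P_\Lambda(\theta))\le Q_\Lambda(\theta)\le F_\Lambda(\theta)-\Delta^2,\qquad\|w\|_*\le2\Delta\ \text{ for some }w\in\partial F_\Lambda(P_\Lambda(\theta)).
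\end{equation}
The \emph{exchange} of $\Lambda$ at $\theta$ is $\Lambda'=(\Lambda\setminus\{i\})\cup\{j\}$, where $i$ maximizes $|r_i(\theta)|$ over $\Lambda$ and $j$ minimizes $|r_j(\theta)|$ outside $\Lambda$, with ties broken arbitrarily.

The following proposition shows that a small margin always permits a definite decrease.
The reason is that the $\ell_1$ norm is linear along two directions, shifting $\beta_0$ and rescaling $\beta$.
If both $F_\Lambda$ and $F_{\Lambda'}$ were nearly stationary along them, samples $i$ and $j$ would have nearly equal residuals and nearly equal fitted values, and hence nearly equal responses.

\begin{proposition}\label{prop:exchange}
Suppose that $\delta>0$, and set
\begin{equation}\label{eq:gamma}
    \gamma\coloneqq\frac{\min\{\delta,\nu\}^2}{4000\,n^{3/2}K^2\nu},\qquad\tau\coloneqq\frac{\gamma\nu}{\sqrt n}.
\end{equation}
If $F_\Lambda(\theta)\le L_0$ and $g_\Lambda(r(\theta))\le2\gamma$, then the exchange $\Lambda'$ satisfies $\min\{Q_\Lambda(\theta),Q_{\Lambda'}(\theta)\}\le F_\Lambda(\theta)-\tau$.
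\end{proposition}

\begin{proof}
Suppose not.
Write $r=r(\theta)$, $R=\max\{|r_i|,|r_j|\}$, and $B=K\nu=L_0/\nu$.
Since $F_{\Lambda'}(\theta)-F_\Lambda(\theta)=(r_j^2-r_i^2)/4\le\gamma R$, we have
\[
    G\coloneqq F_\Lambda(\theta)-Q_\Lambda(\theta)<\tau,\qquad G'\coloneqq F_{\Lambda'}(\theta)-Q_{\Lambda'}(\theta)<\tau+\gamma R.
\]
By \eqref{eq:ista}, $\Delta<\sqrt\tau\le\nu/10$.
Proposition \ref{prop:floor} at $P_\Lambda(\theta)$ then yields $\|r_\Lambda\|_2\ge2\nu-(8+\sqrt2)\Delta\ge\nu$.
On the other hand, $|r_i|\le2\sqrt{L_0}\le2B$ and $|r_j|\le|r_i|+2\gamma$.
Therefore
\[
    \nu/\sqrt n\le R\le3B.
\]
In particular $\tau\le\gamma R$, and $s\coloneqq\sqrt{2\gamma R}$ satisfies $G,G'\le s^2$ and $s\le B$.
We also have $\|(0,\beta)\|\le\|X\|_2L_0/\lambda\le B$, so the numbers $p_k\coloneqq x_k^\top\beta$ satisfy $|p_k|\le B$.

Let $v$ be one of $\pm(s/\sqrt n,0)$ and $\pm(0,s\beta/B)$.
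Then $\|v\|\le s$ and $\|\beta+v_\beta\|_1+\|\beta-v_\beta\|_1=2\|\beta\|_1$.
Evaluating \eqref{eq:model} for $\Lambda$ at $\theta-v$ and for $\Lambda'$ at $\theta+v$, and adding, we obtain
\[
    \innerprod{\nabla l_\Lambda(\theta)-\nabla l_{\Lambda'}(\theta)}{v}\le G+G'+2\|v\|^2\le4s^2.
\]
The difference of the gradients is $\frac12\big(r_j(1,x_j)-r_i(1,x_i)\big)$, so the four choices of $v$ give
\[
    |r_j-r_i|\le8\sqrt n\,s,\qquad|r_jp_j-r_ip_i|\le8Bs.
\]
It follows that $R|p_j-p_i|\le|r_jp_j-r_ip_i|+B|r_j-r_i|\le16\sqrt n\,Bs$.
Since $y_j-y_i=(r_j-r_i)+(p_j-p_i)$ and $R\le3B$, we get $\delta\le40\sqrt n\,Bs/R$.
Hence
\[
    \delta^2\le3200\,nB^2\gamma/R\le3200\,n^{3/2}K^2\nu\gamma<\delta^2,
\]
a contradiction.
\end{proof}

\section{Proximal gradient method for STRLS}\label{sec:PGM}
We recall the method of \citep{yagishita2024fast}.
For positive weights $\eta=(\eta_{\beta_0},\eta_\beta,\eta_\alpha)$, let $\|z\|_\eta^2\coloneqq\eta_{\beta_0}\beta_0^2+\eta_\beta\|\beta\|_2^2+\eta_\alpha\|\alpha\|_2^2$.
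One step computes
\begin{equation}\label{eq:step}
    z^{(t+1)}\in\argmin_z\Big\{\innerprod{\nabla l(z^{(t)})}{z}+\frac12\|z-z^{(t)}\|_{\eta^{(t)}}^2+\frac12T_h(\alpha)+\lambda\|\beta\|_1\Big\}.
\end{equation}
By \citep[Proposition 2.1]{yagishita2024fast}, there is a set $\Lambda_{t+1}$ of retained samples such that
\begin{equation}\label{eq:prox}
    u^{(t)}\coloneqq\alpha^{(t)}+\frac{r(\theta^{(t)})-\alpha^{(t)}}{\eta_\alpha^{(t)}},\qquad g_{\Lambda_{t+1}}(u^{(t)})\ge0,\qquad\alpha^{(t+1)}=u^{(t)}-\frac{u^{(t)}_{\Lambda_{t+1}}}{1+\eta_\alpha^{(t)}}.
\end{equation}

\begin{algorithm}[H]
\caption{PGM for STRLS \citep{yagishita2024fast}}
    \label{alg:PGM}
    \begin{algorithmic}
    \STATE {\bfseries Input:} $z^{(0)},~ c_1>1,~ 0<c_2<1$, and $\overline{\eta}\ge\underline{\eta}>0$.
    \FOR{$t=0,1,\ldots$}
    \STATE Pick $\eta^{(t)}\in[\underline{\eta},\overline{\eta}]^3$ and solve \eqref{eq:step}.
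    \WHILE{$L(z^{(t+1)})>L(z^{(t)})-\frac{c_2}{2}\|z^{(t+1)}-z^{(t)}\|_{\eta^{(t)}}^2$}
    \STATE Multiply $\eta^{(t)}$ by $c_1$ and solve \eqref{eq:step} again.
    \ENDWHILE
    \ENDFOR
    \end{algorithmic}
\end{algorithm}

Call $\eta_{\beta_0}/n$, $\eta_\beta/\|X\|_2^2$, and $\eta_\alpha$ the \emph{relative weights}, and let $\Delta_t\coloneqq\|z^{(t+1)}-z^{(t)}\|$.
The Hessian bound for $l$ shows that every solution of \eqref{eq:step} satisfies
\begin{equation}\label{eq:descent}
    L(z^{(t+1)})\le L(z^{(t)})+\frac32\Delta_t^2-\frac12\|z^{(t+1)}-z^{(t)}\|_{\eta^{(t)}}^2.
\end{equation}
Thus a step is accepted once all relative weights are at least $3/(1-c_2)$, and there are $a\in(0,1]$ and $b\ge3$ such that
\begin{equation}\label{eq:ab}
    L(z^{(t)})-L(z^{(t+1)})\ge a\Delta_t^2\quad\text{and all accepted relative weights are at most }b.
\end{equation}
Explicitly, if the first trial relative weights always lie in $[\omega_-,\omega_+]$, one may take $a=\min\{1,c_2\omega_-/2\}$ and $b=\max\{3,\omega_+,3c_1\omega_+/((1-c_2)\omega_-)\}$.
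Our first theorem covers every run of Algorithm \ref{alg:PGM}, including the Barzilai--Borwein rule used in \citep{yagishita2024fast}.

\begin{theorem}\label{thm:general}
Let $a,b$ satisfy \eqref{eq:ab}, and set
\[
    N\coloneqq\frac{16b^2hK}{a},\qquad\kappa\coloneqq1+\frac{5b^2}{a\mu},\qquad\rho\coloneqq\frac{\nu}{4b\sqrt h}.
\]
\begin{enumerate}[(i)]
    \item There are at most $N$ indices $t\ge1$ with $\Lambda_{t+1}\ne\Lambda_t$.
    \item The iterates converge to a $\rho$-local minimizer $z^*$ of \eqref{problem:STRLS}.
    If $T$ is the first index from which $\Lambda_t$ is constant, then for $t\ge T$ the gaps $e_t\coloneqq L(z^{(t)})-L(z^*)$ satisfy
    \[
        e_{t+1}\le(1-1/\kappa)e_t,\qquad\|z^{(t)}-z^*\|\le2\kappa\sqrt{e_t/a}.
    \]
    \item Let $0<\varepsilon\le\rho/2$.
    For all but at most $(N+1)\big(2+\kappa\log(\kappa L_0/\varepsilon^2)\big)$ indices $t\ge1$, there is a $\rho$-local minimizer $\bar z$ of \eqref{problem:STRLS} with $\|z^{(t)}-\bar z\|\le\varepsilon$ and $0\le L(z^{(t)})-L(\bar z)\le\varepsilon^2$.
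\end{enumerate}
\end{theorem}

Part (ii) recovers \citep[Theorem 3.1]{yagishita2024fast} with an explicit rate and an explicit neighborhood of optimality.
The bound in (i) does not involve $\mu$.

In (iii) the point $\bar z$ may depend on $t$.
This is necessary, because no constants $C,q$ work for all admissible stepsizes.
In Example \ref{ex:spurious}, the iterates stay at $z^\circ$ as long as $\eta_\alpha^{(t)}=3$.
If $c_2\le1/2$, a step with $\eta^{(t)}_\alpha=1$ is accepted at any later time and lowers $L$ from $1/2$ to $25/64$.
The next theorem rules out such late changes by letting $\eta_\alpha^{(t)}$ increase slowly.

\begin{theorem}\label{thm:explicit}
Let $c_2\le1/4$, and run Algorithm \ref{alg:PGM} from any initial point with
\[
    \eta_{\beta_0}^{(t)}=4n,\qquad\eta_\beta^{(t)}=4\|X\|_2^2,\qquad\eta_\alpha^{(t)}=\Big(\frac15+\frac1{20(t+1)}\Big)^{-1},
\]
where $[\underline\eta,\overline\eta]$ is chosen to contain these values.
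Then no backtracking occurs, $\Lambda_t$ changes at most $800hK$ times, and the limit $z^*$ is a $\nu/(20\sqrt h)$-local minimizer of \eqref{problem:STRLS}.
Moreover, $\Lambda_t$ is constant from an index
\[
    T\le c\,\frac{hK}{\mu}\log\frac{hK}{\mu}
\]
on, where $c$ is an absolute constant.
With $\kappa=1+250/\mu$, all $t\ge T$ satisfy
\[
    L(z^{(t)})-L(z^*)\le L_0\exp\Big(-\frac{t-T}{\kappa}\Big),\qquad\|z^{(t)}-z^*\|\le3\kappa\sqrt{L_0}\exp\Big(-\frac{t-T}{2\kappa}\Big).
\]
\end{theorem}

Consequently, for $0<\varepsilon\le L_0$, the objective value is within $\varepsilon$ of its limit after
\[
    O\Big(\frac1\mu\Big(hK\log\frac{hK}{\mu}+\log\frac{L_0}{\varepsilon}\Big)\Big)
\]
iterations.
The second term is the usual bound for a single convex LASSO problem.
Trimming adds the first term, which does not depend on $\varepsilon$.

\subsection{Extension to local minimizers of SLTS}
By Example \ref{ex:spurious}, Algorithm \ref{alg:PGM} can converge to a point at which the SLTS objective still has descent directions.
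Algorithm \ref{alg:exchange} removes this defect.
It solves no inner LASSO problem and evaluates at most two models \eqref{eq:model} per iteration, so an iteration still costs $O(nd)$.

\begin{algorithm}[H]
\caption{PGM with exchanges for SLTS}
    \label{alg:exchange}
    \begin{algorithmic}
    \STATE {\bfseries Input:} $\theta^{(0)}$, a set $\Lambda_0$ with $g_{\Lambda_0}(r(\theta^{(0)}))\ge0$, and $\gamma$ from \eqref{eq:gamma} with $L_0=F(\theta^{(0)})$.
    \FOR{$t=0,1,\ldots$}
    \STATE Set $\gamma_t=\gamma(1+\frac1{t+1})$, and let $\Lambda'$ be the exchange of $\Lambda_t$ at $\theta^{(t)}$.
    \STATE If $g_{\Lambda_t}(r(\theta^{(t)}))\le\gamma_t$ and $Q_{\Lambda'}(\theta^{(t)})<Q_{\Lambda_t}(\theta^{(t)})$, set $\Lambda_{t+1}=\Lambda'$. Otherwise set $\Lambda_{t+1}=\Lambda_t$.
    \STATE Set $\theta^{(t+1)}=P_{\Lambda_{t+1}}(\theta^{(t)})$.
    \ENDFOR
    \end{algorithmic}
\end{algorithm}

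\begin{theorem}\label{thm:SLTS}
Suppose that $\delta>0$, and set $N'\coloneqq4000\,n^2K^3\max\{1,\nu/\delta\}^2$ and $\kappa'\coloneqq1+4/\mu$.
Algorithm \ref{alg:exchange} makes at most $N'$ exchanges and converges to a $\gamma/2$-local minimizer $\theta^*$ of \eqref{problem:SLTS}.
There is an index $T\le c\,(N'/\mu)\log(N'/\mu)$, with an absolute constant $c$, such that all $t\ge T$ satisfy $\Lambda_t=\Lambda_T$ and
\[
    F(\theta^{(t)})-F(\theta^*)\le L_0\exp\Big(-\frac{t-T}{\kappa'}\Big),\qquad\|\theta^{(t)}-\theta^*\|\le2\kappa'\sqrt{L_0}\exp\Big(-\frac{t-T}{2\kappa'}\Big).
\]
\end{theorem}

The assumption can be checked by sorting $y$, and it allows repeated rows or columns in $X$.
It is also mild for noisy data.
If the $y_i$ are independent with densities bounded by $\phi$, a union bound gives $\delta\ge\epsilon/(n^2\phi)$ with probability at least $1-\epsilon$.

\section{Exact computation and its limits}\label{sec:exact}
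The constant $\mu$ enters only because the convex pieces are minimized by a first-order method.
For rational data, each $F_\Lambda$ can instead be minimized exactly in polynomial time as a convex quadratic program \citep{kozlov1980polynomial}.

\begin{corollary}\label{cor:exact}
An exact local minimizer of \eqref{problem:STRLS} can be found by solving at most $1+4hK_0/3$ LASSO problems.
If $\delta>0$, an exact local minimizer of \eqref{problem:SLTS} can be found by solving at most $1+4000\,n^2K_0^3\max\{1,\nu/\delta\}^2$ of them.
For rational data, the running times are therefore polynomial in the input length and $K_0$, and in the input length, $K_0$, and $\nu/\delta$, respectively.
\end{corollary}

\begin{proof}
Start from the set $\Lambda$ of the standard initial point, and let $\theta$ minimize $F_\Lambda$.
For the STRLS, stop if $g_\Lambda(A_\Lambda(\theta))>0$; then $(\theta,A_\Lambda(\theta))$ is a local minimizer by Proposition \ref{prop:local}.
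Otherwise the indices of the exchange satisfy $|r_j|\le|r_i|/2$, and $r_i^2\ge4\nu^2/h$ by Proposition \ref{prop:floor}.
Hence $\min F_{\Lambda'}\le\min F_\Lambda-3\nu^2/(4h)$, and we repeat with $\Lambda'$.
For the SLTS, stop if $g_\Lambda(r(\theta))>0$.
Otherwise, since $Q_\Lambda(\theta)=F_\Lambda(\theta)$, Proposition \ref{prop:exchange} gives $\min F_{\Lambda'}\le\min F_\Lambda-\tau$, and we again repeat with $\Lambda'$.
In both cases the total decrease is at most $L_0=K_0\nu^2$.
\end{proof}

Both numerical parameters are needed.
We use the class PLS of local search problems introduced by \citet{johnson1988easy}.

\begin{theorem}\label{thm:hard}
The following problems are PLS-hard for rational data with $\lambda=1$ and $\delta>0$:
\begin{enumerate}[(i)]
    \item finding a local minimizer of \eqref{problem:STRLS}, and likewise of \eqref{problem:SLTS}, on instances with $\nu/\delta\le100n^2$;
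    \item finding a local minimizer of \eqref{problem:SLTS} on instances with $K_0\le n^5$.
\end{enumerate}
\end{theorem}

Hence, unless $\mathrm{PLS}=\mathrm{FP}$, neither $K_0$ nor $\nu/\delta$ can be replaced by its logarithm in the running times of Corollary \ref{cor:exact}.
Part (ii) also separates the two formulations: on those instances, a local minimizer of the STRLS can be found in polynomial time.

\section{Concluding Remarks}\label{sec:conclusion}
We have turned the asymptotic linear convergence of the PGM for the STRLS into worst-case bounds, and obtained bounds of the same kind for local minimizers of the SLTS.
The iteration bounds inherit the constant $\mu$ from the convex LASSO, and it can be very small for ill-conditioned designs.
We do not know the optimal powers of $n$, $K$, and $\nu/\delta$, and those in Theorem \ref{thm:SLTS} are probably pessimistic.
The practical performance of Algorithm \ref{alg:exchange}, for instance when it is started from the output of Algorithm \ref{alg:PGM}, has not been tested.

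\appendix

\vspace{2em}
{\LARGE\bf\noindent Appendix}

\section{Proofs}\label{sec:proofs}
Two lemmas are shared by the convergence proofs.
The first is the standard derivation of a linear rate from quadratic growth, as in \citep{bolte2017error}.

\begin{lemma}\label{lemma:contraction}
Let $\phi\ge0$ be a convex function that attains its minimum and satisfies $\phi(x)-\min\phi\ge\mu'\dist(x,\argmin\phi)^2$ whenever $\phi(x)\le L_0$, where $\mu'>0$.
Let $x_s,x_{s+1},\ldots$ be a finite or infinite sequence with $\phi(x_s)\le L_0$.
Suppose that consecutive terms, with $\Delta_t=\|x_{t+1}-x_t\|$, satisfy
\[
    \phi(x_t)-\phi(x_{t+1})\ge a\Delta_t^2,\qquad\|w\|_*\le b\Delta_t\ \text{ for some }w\in\partial\phi(x_{t+1}).
\]
Put $e_t=\phi(x_t)-\min\phi$ and $\kappa=1+b^2/(a\mu')$.
Then
\[
    e_{t+1}\le(1-1/\kappa)e_t,\qquad a\Delta_t^2\le e_t\le L_0\exp(-(t-s)/\kappa).
\]
If the sequence is infinite, it converges to a minimizer $x^*$ of $\phi$, and $\|x_t-x^*\|\le2\kappa\sqrt{e_t/a}$.
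\end{lemma}

\begin{proof}
Convexity gives $e_{t+1}\le\|w\|_*\dist(x_{t+1},\argmin\phi)\le b\Delta_t\sqrt{e_{t+1}/\mu'}$.
Thus $e_{t+1}\le b^2\Delta_t^2/\mu'\le(\kappa-1)(e_t-e_{t+1})$, which yields the displayed bounds.
The last claim follows by summing $\Delta_{t+k}\le(1-\frac1{2\kappa})^k\sqrt{e_t/a}$ over $k\ge0$.
\end{proof}

\begin{lemma}\label{lemma:time}
If $N,\kappa,B,T\ge1$ and $T\le1+N(2+\kappa\log(BT^4))$, then $T\le2N\kappa\log(B(8N\kappa)^4)$.
\end{lemma}

\begin{proof}
Substitute $\log T\le\log(8N\kappa)+T/(8N\kappa)-1$ and use $1+2N\le4N\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}
For $t\ge1$, let $m_t\coloneqq\max_{i\in\Lambda_t}|\alpha_i^{(t)}|$.

\begin{lemma}\label{lemma:iterate}
For every $t\ge1$, there is $w^{(t)}\in\partial L_{\Lambda_t}(z^{(t)})$ with $\|w^{(t)}\|_*\le b\Delta_{t-1}$.
Moreover, $L(z^{(t)})=L_{\Lambda_t}(z^{(t)})$ and
\begin{gather}
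    g_{\Lambda_t}(\alpha^{(t)})\ge m_t/\eta_\alpha^{(t-1)},\qquad\sqrt h\,m_t+2b\Delta_{t-1}\ge\nu,\label{eq:two}\\
    g_{\Lambda_t}(\alpha^{(t)})\ge4\rho-2\Delta_{t-1}.\label{eq:key}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:prox}, $z^{(t)}$ also solves the convex subproblem in which $T_h(\alpha)$ is replaced by $\|\alpha_{\Lambda_t}\|_2^2$.
Its optimality condition gives the subgradient $w^{(t)}=(\nabla^2l-D)(z^{(t)}-z^{(t-1)})$, where $D$ is the diagonal matrix of the weights $\eta^{(t-1)}$.
In the scaled coordinates, both matrices are symmetric with eigenvalues in $[0,b]$, so their difference has norm at most $b$.

By \eqref{eq:prox}, every $j\notin\Lambda_t$ satisfies $|\alpha_j^{(t)}|=|u_j^{(t-1)}|\ge(1+1/\eta_\alpha^{(t-1)})m_t$.
This proves the first inequality in \eqref{eq:two}, and hence $L(z^{(t)})=L_{\Lambda_t}(z^{(t)})$.
The second inequality follows from Proposition \ref{prop:floor}.
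Together with $\eta_\alpha^{(t-1)}\le b$, they imply \eqref{eq:key}.
\end{proof}

\begin{lemma}\label{lemma:growth}
If $L_\Lambda(z)\le L_0$, then $L_\Lambda(z)-\min L_\Lambda\ge(\mu/5)\dist(z,\argmin L_\Lambda)^2$.
\end{lemma}

\begin{proof}
Let $\bar\theta$ be the minimizer of $F_\Lambda$ nearest to $\theta$.
By \eqref{eq:split}, $\bar z=(\bar\theta,A_\Lambda(\bar\theta))$ minimizes $L_\Lambda$, and $F_\Lambda(\theta)\le L_0$.
Since $A_\Lambda$ is $\sqrt2$-Lipschitz, $\|z-\bar z\|^2\le5\|\theta-\bar\theta\|^2+2\|\alpha-A_\Lambda(\theta)\|_2^2$.
Now apply \eqref{eq:split}, \eqref{eq:growth}, and $\mu\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
(i) If $\Lambda_{t+1}\ne\Lambda_t$, then $g_{\Lambda_{t+1}}(\alpha^{(t)})\le0$ by \eqref{eq:margin} and \eqref{eq:two}.
Hence \eqref{eq:key} and \eqref{eq:margin} give
\[
    4\rho-2\Delta_t\le g_{\Lambda_{t+1}}(\alpha^{(t+1)})\le2\Delta_t,
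\]
so $\Delta_t\ge\rho$.
By \eqref{eq:ab}, this happens at most $L_0/(a\rho^2)=N$ times.

(ii) Call a maximal interval of indices $t\ge1$ on which $\Lambda_t$ is constant a \emph{phase}.
By \eqref{eq:ab} and Lemmas \ref{lemma:iterate} and \ref{lemma:growth}, Lemma \ref{lemma:contraction} applies on each phase with $\phi=L_{\Lambda_t}$ and the stated $\kappa$.
On the last phase it gives convergence to a minimizer $z^*$ of $L_{\Lambda_T}$.
Passing to the limit in \eqref{eq:key} gives $g_{\Lambda_T}(\alpha^*)\ge4\rho$.
Thus $z^*$ is a $\rho$-local minimizer and $L(z^*)=\min L_{\Lambda_T}$, and the rates follow from the same lemma.

(iii) Let $t$ belong to a phase with first index $s$ and set $\Lambda$, and suppose that $t-1-s\ge\kappa\log(\kappa L_0/\varepsilon^2)$.
This excludes at most $2+\kappa\log(\kappa L_0/\varepsilon^2)$ indices in each of at most $N+1$ phases.
By Lemma \ref{lemma:contraction}, the gap $L_\Lambda-\min L_\Lambda$ is at most $\varepsilon^2/\kappa$ at both $z^{(t-1)}$ and $z^{(t)}$.
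Since $\kappa\ge\max\{1/a,5/\mu\}$, we obtain $\Delta_{t-1}\le\varepsilon$ and $\|z^{(t)}-\bar z\|\le\varepsilon$ for some minimizer $\bar z$ of $L_\Lambda$.
By \eqref{eq:key} and \eqref{eq:margin}, $g_\Lambda(\bar\alpha)\ge4\rho-4\varepsilon\ge2\rho$.
Hence $\bar z$ is a $\rho$-local minimizer with $L(\bar z)=\min L_\Lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:explicit}}
\begin{proof}[Proof of Theorem \ref{thm:explicit}]
All relative weights lie in $[4,5]$.
By \eqref{eq:descent}, every step is accepted, and \eqref{eq:ab} holds with $a=1/2$ and $b=5$.
Theorem \ref{thm:general} then gives every claim except the bound on $T$.

Let $\{s,\ldots,t\}$ be a phase other than the last, with set $\Lambda$.
Since $\Lambda_{t+1}\ne\Lambda$, \eqref{eq:prox} and \eqref{eq:margin} give $g_\Lambda(u^{(t)})\le0$.
The $\alpha$-component of $w^{(t)}$ is $w_\alpha^{(t)}=\alpha_\Lambda^{(t)}-(r(\theta^{(t)})-\alpha^{(t)})$, so
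\[
    u^{(t)}=\alpha^{(t)}+\frac{\alpha_\Lambda^{(t)}}{\eta_\alpha^{(t)}}-\frac{w_\alpha^{(t)}}{\eta_\alpha^{(t)}}.
\]
Adding the second term to $\alpha^{(t)}$ lowers the margin by exactly $m_t/\eta_\alpha^{(t)}$.
Therefore Lemma \ref{lemma:iterate} and \eqref{eq:margin} yield
\[
    0\ge g_\Lambda(u^{(t)})\ge\Big(\frac1{\eta_\alpha^{(t-1)}}-\frac1{\eta_\alpha^{(t)}}\Big)m_t-\frac52\Delta_{t-1}=\frac{m_t}{20t(t+1)}-\frac52\Delta_{t-1}.
\]
Thus $m_t\le100t^2\Delta_{t-1}$, and \eqref{eq:two} gives $\nu\le110\sqrt h\,t^2\Delta_{t-1}$.
If $t>s$, Lemma \ref{lemma:contraction} gives $\Delta_{t-1}^2\le2L_0\exp(-(t-1-s)/\kappa)$.
Combining the two inequalities bounds the length of the phase:
\[
    t-s+1\le2+\kappa\log(24200\,hKt^4).
\]
This also holds if $t=s$.
The indices $1,\ldots,T-1$ are covered by at most $800hK$ such phases, so Lemma \ref{lemma:time} applies with $N=800hK$ and $B=24200hK$.
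Finally, $\sigma>0$ forces $h\ge2$, so $hK/\mu\ge2$ and the bound takes the stated form.
\end{proof}

\subsection{Proof of Theorem \ref{thm:SLTS}}
\begin{proof}[Proof of Theorem \ref{thm:SLTS}]
Let $V_t=F_{\Lambda_t}(\theta^{(t)})$ and $\Delta_t=\|\theta^{(t+1)}-\theta^{(t)}\|$.
By \eqref{eq:ista}, $V_{t+1}\le Q_{\Lambda_{t+1}}(\theta^{(t)})\le Q_{\Lambda_t}(\theta^{(t)})\le V_t\le L_0$.
Call $t$ \emph{critical} if $g_{\Lambda_t}(r(\theta^{(t)}))\le\gamma_t$.
Since $\gamma_t\le2\gamma$, Proposition \ref{prop:exchange} gives $V_{t+1}\le V_t-\tau$ at every critical index.
Hence there are at most $L_0/\tau=N'$ critical indices, and exchanges occur only at them.
Along consecutive noncritical steps the set is fixed, and by \eqref{eq:ista} Lemma \ref{lemma:contraction} applies with $a=1$, $b=2$, and $\mu'=\mu$.

Let $T$ be the smallest index such that no $t\ge T$ is critical.
Split $\{0,\ldots,T-1\}$ into at most $N'$ intervals $\{s,\ldots,t\}$ in each of which $t$ is the only critical index.
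If $t>s$, then $\Lambda_s=\cdots=\Lambda_t$, and the margin falls from above $\gamma_{t-1}$ to at most $\gamma_t$ in one step.
Therefore
\[
    \frac{\gamma}{t(t+1)}=\gamma_{t-1}-\gamma_t\le2\sqrt2\,\Delta_{t-1},\qquad\Delta_{t-1}^2\le L_0\exp\Big(-\frac{t-1-s}{\kappa'}\Big).
\]
As $L_0/\gamma^2\le N'^2$, each interval has length at most $2+\kappa'\log(32N'^2T^4)$.
If $T\ge1$, Lemma \ref{lemma:time} now bounds $T$.

For $t\ge T$ the margin exceeds $\gamma$, so $F(\theta^{(t)})=F_{\Lambda_T}(\theta^{(t)})$.
Lemma \ref{lemma:contraction} gives convergence to a minimizer $\theta^*$ of $F_{\Lambda_T}$ at the stated rates.
Since $g_{\Lambda_T}(r(\theta^*))\ge\gamma$, Proposition \ref{prop:local} shows that $\theta^*$ is a $\gamma/2$-local minimizer.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}
Symbols introduced in this subsection are local to it.
We reduce from the following PLS-complete problem \citep{schaffer1991simple}: given a graph on $k\ge2$ vertices with nonnegative integer edge weights, find a cut whose weight cannot be increased by moving one vertex.
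The reduction enforces a circuit through penalties, a device also used for quadratic programs by \citet{fearnley2024complexity}.

\paragraph{A subset problem.}
Identify the pairs (vertex, side) with $[p]$, where $p=2k$.
If $i$ and $j$ place two adjacent vertices on the same side, let $\omega_{ij}$ be the weight of that edge.
If they are the two copies of one vertex, let $\omega_{ij}$ be one plus the total edge weight.
Otherwise let $\omega_{ij}=0$.
For $S\subset[p]$ of size $k$, put
\[
    \Phi(S)\coloneqq p\sum_{\{i,j\}\subset S}\omega_{ij}+\sum_{i\in S}i.
\]
Replacing one element of $S$ changes the second sum by a nonzero amount of absolute value less than $p$.
So a replacement always changes $\Phi$, and it lowers $\Phi$ whenever it lowers the first sum.
Call $S$ \emph{stable} if no replacement lowers $\Phi$.
If $S$ contains both copies of a vertex, replacing one of them by a copy of a missing vertex lowers the first sum.
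Hence a stable set encodes a cut, and that cut is locally maximal.

\paragraph{A polytope.}
Take a polynomial-size circuit of AND and NOT gates with inputs $u_1,\ldots,u_p$ and with distinct gates $\pi_{ij}$ and $\psi_i$ as follows.
The gate $\pi_{ij}$ is the AND of $u_i$ and $u_j$.
When $u$ is the indicator of a $k$-set $S$, $\psi_i=1$ exactly if $i\notin S$ and replacing some element of $S$ by $i$ lowers $\Phi$.

Give each input and each gate a variable in $[0,1]$, and impose $\sum_iu_i=k$.
Impose $x''=1-x$ for a NOT gate and $x+x'-1\le x''\le\min\{x,x'\}$ for an AND gate, where $x,x'$ are the inputs of the gate and $x''$ is its output.
Add slack variables, which also lie in $[0,1]$, and then add a complement $1-x$ for every variable $x$.
This gives a polytope
\[
    \mathcal V=\{v\in\mathbb{R}^d\mid v\ge0,\ Ev=f\}
\]
with $q\ge d/2$ equations and integer data satisfying $|E_{ij}|\le2$ and $|f_i|\le k$.
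We have $\bm1^\top v=d/2$ on $\mathcal V$.
For each $k$-set $S$, exactly one point $v^S\in\mathcal V$ has the indicator of $S$ as its input.
Define $c\ge0$ by $c^\top v=p\sum_{i<j}\omega_{ij}\pi_{ij}+\sum_iiu_i$, so that $c^\top v^S=\Phi(S)$.
Let $v_-$ be the negative part of $v$, and set $\epsilon(v)\coloneqq\|Ev-f\|_2+\|v_-\|_1$.

\begin{lemma}\label{lemma:hoffman}
One can compute in polynomial time an integer $C\ge\|c\|_\infty$ with the following properties.
Every $v\in\mathbb{R}^d$ is within $\ell_1$ distance $C\epsilon(v)$ of $\mathcal V$.
If $U\subset[p]$ has size $k$ or $k+1$, $S$ minimizes $\Phi$ among the $k$-subsets of $U$, and $\xi(v)\coloneqq\sum_{i\notin U}|u_i|$, then
\begin{equation}\label{eq:sharp}
    \|v-v^S\|_1\le C\big(c^\top v-\Phi(S)+C\epsilon(v)+C\xi(v)\big)\qquad(v\in\mathbb{R}^d).
\end{equation}
\end{lemma}

\begin{proof}
We claim that $v^S$ is the unique minimizer of $c^\top v$ on $\mathcal V_U\coloneqq\{v\in\mathcal V\mid\xi(v)=0\}$.
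If $|U|=k$, it is the only point.
If $|U|=k+1$, the numbers $t_i=1-u_i$ for $i\in U$ are nonnegative and sum to one, and $\pi_{ij}\ge1-t_i-t_j$ for $i,j\in U$.
Hence $c^\top v\ge\sum_{i\in U}t_i\Phi(U\setminus\{i\})$.
These values of $\Phi$ are distinct, which proves the claim.

We use Hoffman's bound in the following form \citep[Theorem 10.5]{schrijver1986theory}.
If $A$ is an integer matrix with $d$ columns whose subdeterminants are at most $D$ in absolute value, and $\{v\mid Av\le b\}$ is nonempty, then every $v$ is within $\ell_\infty$ distance $dD\|(Av-b)_+\|_\infty$ of this set.
Apply it to $\mathcal V$, to $\mathcal V_U$, and to $\{v\in\mathcal V_U\mid c^\top v\le\Phi(S)\}=\{v^S\}$.
Hadamard's inequality provides an integer $C_0\ge1$ of polynomial length, independent of $U$, that serves as the constant for $\ell_1$ distances in all three cases.
With $W=\epsilon(v)+\xi(v)$ and $\chi=c^\top v-\Phi(S)$, the last two cases give
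\[
    \chi\ge-\|c\|_\infty C_0W,\qquad\|v-v^S\|_1\le C_0(W+\max\{\chi,0\}).
\]
Thus $C=1+\|c\|_\infty C_0$ suffices.
\end{proof}

\paragraph{The regression instance.}
Set
\[
    \Gamma=41C,\qquad M=4\Gamma C,\qquad H=100pqM^3,\qquad m=10^4p.
\]
Let $o=1$ for part (i) and $o=H$ for part (ii).
We take $\lambda=1$ and use the variables $v_j=\beta_j/(o(H+\Gamma c_j))$, so that the penalty is $oH\|v\|_1+o\Gamma c^\top|v|$.
A sample is specified by the affine function $v\mapsto y_i-x_i^\top\beta$.
There are $p+1$ \emph{test samples},
\[
    \varphi_0(v)=o+2+\zeta_0,\qquad\varphi_i(v)=o+Mu_i+8\psi_i+\zeta_i\quad(i\in[p]).
\]
For each of the $2(q+1)$ functions
\begin{equation}\label{eq:constraints}
    \pm H(f-Ev)_j\quad(j\in[q]),\qquad\pm\big(o/m+H(d/2-\bm1^\top v)\big),
\end{equation}
there is a group of $m$ \emph{constraint samples}, each equal to that function plus its own constant $\zeta_i$.
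Thus there are $n'=2m(q+1)$ constraint samples and $n=n'+p+1\ge d$ samples in total.
We set $h=n-k-1$.
The $\zeta_i$ are distinct multiples of $1/(100n^2)$ with $|\zeta_i|\le1/(100n)$.
They are positive on the test samples and come in opposite pairs within each group.

Without the $\zeta_i$, the responses are multiples of $1/m$, so $\delta\ge1/(100n^2)$.
If $o=1$, the column of a complement variable has an entry of absolute value one, so $\nu\le1$ and $\nu/\delta\le100n^2$.
If $o=H$, then $|y_i|\le nH$ and $|X_{ij}|\le2/H$, so $\sigma\le n^{3/2}H$, $\|X\|_2\le2n/H$, and $K_0\le n^5$.

\begin{lemma}\label{lemma:decode}
Let $(\beta_0,v)$ minimize $F_\Lambda$, and suppose that its residuals satisfy $\max_{i\in\Lambda}|r_i|\le2\min_{j\notin\Lambda}|r_j|$.
Then only test samples are trimmed.
Let $U$ be the set of trimmed samples in $[p]$, so that $|U|\in\{k,k+1\}$, and let $S$ minimize $\Phi$ among the $k$-subsets of $U$.
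Then $0\le\beta_0\le o/20$ and $|\varphi_i(v)-\varphi_i(v^S)|\le0.01$ for $i=0,\ldots,p$.
\end{lemma}

\begin{proof}
Let $J$ be the set of test samples in $\Lambda$, which is nonempty because $p+1>k+1$.
Choose $\hat v\in\mathcal V$ with $\|v-\hat v\|_1\le C\epsilon(v)$, and let $R=\max_{i\in J}\varphi_i(\hat v)$.
Then $o\le R\le2oM$.
Let $s$ be $|\beta_0|$ plus the largest value at $v$ of the functions \eqref{eq:constraints}.

We first show that $s\le R/20$.
Since both signs occur in \eqref{eq:constraints}, the residuals in some group all have absolute value at least $s-0.01$, and at least $m/2$ of its samples are in $\Lambda$.
The definition of $s$ also gives
\[
    H\|v\|_1=H\bm1^\top v+2H\|v_-\|_1\ge Hd/2-s+2H\|v_-\|_1,\qquad\|Ev-f\|_2\le\sqrt q\,s/H.
\]
As $H\ge\sqrt q\,\Gamma C^2$, we have $\Gamma c^\top|v|\ge\Gamma c^\top\hat v-\Gamma C^2\epsilon(v)\ge\Gamma c^\top\hat v-s-H\|v_-\|_1$.
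On the other hand, direct evaluation gives $F_\Lambda(0,\hat v)\le oHd/2+o\Gamma c^\top\hat v+pR^2$.
The optimality of $(\beta_0,v)$ therefore implies
\begin{equation}\label{eq:crude}
    \frac m8\max\{s-0.01,0\}^2+oH\|v_-\|_1\le pR^2+2os.
\end{equation}
If $s>R/20$, then $s-0.01\ge0.8s$, and \eqref{eq:crude} gives $800ps^2\le(400p+40)s^2$, which is false.

Thus $s\le R/20$, and \eqref{eq:crude} yields $\|v_-\|_1\le4pMR/H$.
Hence $\epsilon(v)\le5pqMR/H$ and
\[
    |\varphi_i(v)-\varphi_i(\hat v)|\le MC\epsilon(v)\le R/20.
\]
Some sample in $J$ therefore has residual at least $0.9R$, whereas every constraint sample has absolute residual at most $s+0.01\le0.06R$.
By the hypothesis, no constraint sample is trimmed.

Because the $\zeta_i$ sum to zero in each group, expanding the squares shows that $F_\Lambda$ equals, up to a constant,
\begin{equation}\label{eq:expanded}
    \frac14\sum_{i\in J}(\varphi_i(v)-\beta_0)^2+\frac{n'}4\beta_0^2+\frac{mH^2}2\Big(\|Ev-f\|_2^2+(d/2-\bm1^\top v)^2\Big)+2oH\|v_-\|_1+o\Gamma c^\top|v|.
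\end{equation}
Here the cross term $oH(d/2-\bm1^\top v)$ from the last pair in \eqref{eq:constraints} has cancelled the linear part of $oH\|v\|_1$.
For fixed $v$, the optimal intercept is $h^{-1}\sum_{i\in J}\varphi_i(v)$.
Let $\beta_0^S$ be its value at $v^S$.
For $i\in J$ we have $o\le\varphi_i(v^S)\le o+8.01$, so $0\le\beta_0^S\le o/20$ and $r_i^S\coloneqq\varphi_i(v^S)-\beta_0^S\in[o/2,10o]$.

The sum of the first two terms of \eqref{eq:expanded} is convex, and its derivative in $\beta_0$ vanishes at $(\beta_0^S,v^S)$.
We bound it from below by its linearization there.
With $x=\|Ev-f\|_2$, and using $o\le H$, we obtain
\begin{align*}
    0&\ge\frac{F_\Lambda(\beta_0,v)-F_\Lambda(\beta_0^S,v^S)}{o}\\
    &\ge\sum_{i\in[p]\setminus U}\frac{r_i^S}{2o}\big(Mu_i+8(\psi_i-\psi_i^S)\big)+Hx^2+2H\|v_-\|_1+\Gamma\big(c^\top v-\Phi(S)\big),
\end{align*}
where $\psi_i^S$ is the corresponding coordinate of $v^S$.
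The sum is at least $\frac M4\xi(v)-6M\|v_-\|_1-40\|v-v^S\|_1$.
By \eqref{eq:sharp}, the last term is at least $41\|v-v^S\|_1-\frac M4(x+\|v_-\|_1+\xi(v))$.
Since $2H\ge7M$, it follows that
\[
    \|v-v^S\|_1\le\frac M4x-Hx^2\le\frac{M^2}{64H}\le\frac{0.01}{M}.
\]
This gives the bound on $\varphi_i(v)$, and the formula for the optimal intercept gives the bound on $\beta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
The instance is constructed in polynomial time.
Given a local minimizer of the STRLS or the SLTS, find by sorting a set $\Lambda$ with $g_\Lambda(\alpha)\ge0$ or $g_\Lambda(r(\theta))\ge0$, respectively.
By Proposition \ref{prop:local} and \eqref{eq:split}, $\theta$ minimizes $F_\Lambda$ and
\begin{equation}\label{eq:order}
    \max_{i\in\Lambda}|r_i|\le\vartheta\min_{j\notin\Lambda}|r_j|,
\end{equation}
where we may take $\vartheta=2$ in part (i) and $\vartheta=1$ in part (ii).
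Let $U$ and $S$ be as in Lemma \ref{lemma:decode}.
Up to an error of $0.02$, sample $0$ has residual $o-\beta_0+2$, and each sample $i\in[p]\setminus S$ has residual $o-\beta_0+8\psi_i^S$.
Call $2$ and $8\psi_i^S$ their levels.
Both for $(o,\vartheta)=(1,2)$ and for $(o,\vartheta)=(H,1)$, inequality \eqref{eq:order} and $0\le\beta_0\le o/20$ show that, among these samples, a retained one cannot have a higher level than a trimmed one.

Suppose that $|U|=k+1$, say $U=S\cup\{i\}$.
Then sample $0$ is retained and has level $2$.
Sample $i$ is trimmed and has level $0$, because $S$ is the best $k$-subset of $U$.
This is impossible.
Hence $U=S$, sample $0$ is trimmed, and every $i\in[p]\setminus S$ is retained.
Comparing levels gives $\psi_i^S=0$ for all such $i$.
Thus $S$ is stable, and it yields a locally maximal cut.
\end{proof}

\begin{thebibliography}{20}

\bibitem[Alfons et~al.(2013)]{alfons2013sparse}
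A.~Alfons, C.~Croux, and S.~Gelper.
\newblock Sparse least trimmed squares regression for analyzing high-dimensional large data sets.
\newblock \emph{The Annals of Applied Statistics}, 7:226--248, 2013.

\bibitem[Bhatia et~al.(2015)]{bhatia2015robust}
K.~Bhatia, P.~Jain, and P.~Kar.
\newblock Robust regression via hard thresholding.
\newblock In \emph{Advances in Neural Information Processing Systems 28}, 2015.

\bibitem[Bolte et~al.(2017)]{bolte2017error}
J.~Bolte, T.~P. Nguyen, J.~Peypouquet, and B.~W. Suter.
\newblock From error bounds to the complexity of first-order descent methods for convex functions.
\newblock \emph{Mathematical Programming}, 165:471--507, 2017.
\newblock Numbering as in arXiv:1510.08234.

\bibitem[Fearnley et~al.(2024)]{fearnley2024complexity}
J.~Fearnley, P.~W. Goldberg, A.~Hollender, and R.~Savani.
\newblock The complexity of computing KKT solutions of quadratic programs.
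\newblock In \emph{Proceedings of the 56th ACM Symposium on Theory of Computing}, 2024.

\bibitem[Har-Peled and Sadri(2005)]{harpeled2005fast}
S.~Har-Peled and B.~Sadri.
\newblock How fast is the $k$-means method?
\newblock \emph{Algorithmica}, 41:185--202, 2005.

\bibitem[Hawkins(1994)]{hawkins1994feasible}
D.~M. Hawkins.
\newblock The feasible solution algorithm for least trimmed squares regression.
\newblock \emph{Computational Statistics \& Data Analysis}, 17:185--196, 1994.

\bibitem[Johnson et~al.(1988)]{johnson1988easy}
D.~S. Johnson, C.~H. Papadimitriou, and M.~Yannakakis.
\newblock How easy is local search?
\newblock \emph{Journal of Computer and System Sciences}, 37:79--100, 1988.

\bibitem[Kozlov et~al.(1980)]{kozlov1980polynomial}
M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan.
\newblock The polynomial solvability of convex quadratic programming.
\newblock \emph{USSR Computational Mathematics and Mathematical Physics}, 20(5):223--228, 1980.

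\bibitem[Liu et~al.(2019)]{liu2019refined}
T.~Liu, T.~K. Pong, and A.~Takeda.
\newblock A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection.
\newblock \emph{Computational Optimization and Applications}, 73:69--100, 2019.

\bibitem[Lu(2014)]{lu2014iterative}
Z.~Lu.
\newblock Iterative hard thresholding methods for $l_0$ regularized convex cone programming.
\newblock \emph{Mathematical Programming}, 147:125--154, 2014.

\bibitem[Meng et~al.(2026)]{meng2026computation}
X.~Meng, A.~G\'omez, and R.~Mazumder.
\newblock Computation of least trimmed squares: A branch-and-bound framework with hyperplane arrangement enhancements.
\newblock \emph{arXiv:2604.11584}, 2026.

\bibitem[Mount et~al.(2014)]{mount2014least}
D.~M. Mount, N.~S. Netanyahu, C.~D. Piatko, R.~Silverman, and A.~Y. Wu.
\newblock On the least trimmed squares estimator.
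\newblock \emph{Algorithmica}, 69:148--183, 2014.

\bibitem[Nutini et~al.(2019)]{nutini2019active}
J.~Nutini, M.~Schmidt, and W.~Hare.
\newblock ``Active-set complexity'' of proximal gradient: How long does it take to find the sparsity pattern?
\newblock \emph{Optimization Letters}, 13:645--655, 2019.

\bibitem[Pang et~al.(2017)]{pang2017computing}
J.-S. Pang, M.~Razaviyayn, and A.~Alvarado.
\newblock Computing B-stationary points of nonsmooth DC programs.
\newblock \emph{Mathematics of Operations Research}, 42:95--118, 2017.

\bibitem[Rousseeuw(1984)]{rousseeuw1984least}
P.~J. Rousseeuw.
\newblock Least median of squares regression.
\newblock \emph{Journal of the American Statistical Association}, 79:871--880, 1984.

\bibitem[Sch\"affer and Yannakakis(1991)]{schaffer1991simple}
A.~A. Sch\"affer and M.~Yannakakis.
\newblock Simple local search problems that are hard to solve.
\newblock \emph{SIAM Journal on Computing}, 20:56--87, 1991.

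\bibitem[Schrijver(1986)]{schrijver1986theory}
A.~Schrijver.
\newblock \emph{Theory of Linear and Integer Programming}.
\newblock Wiley, 1986.

\bibitem[Yagishita(2024)]{yagishita2024fast}
S.~Yagishita.
\newblock Fast algorithm for sparse least trimmed squares via trimmed-regularized reformulation.
\newblock \emph{arXiv:2410.04554}, 2024.

\bibitem[Yagishita and Ito(2025)]{yagishita2025proximal}
S.~Yagishita and M.~Ito.
\newblock Proximal gradient-type method with generalized distance and convergence analysis without global descent lemma.
\newblock \emph{arXiv:2505.00381}, 2025.

\bibitem[Yang et~al.(2018)]{yang2018general}
E.~Yang, A.~C. Lozano, and A.~Aravkin.
\newblock A general family of trimmed estimators for robust high-dimensional data analysis.
\newblock \emph{Electronic Journal of Statistics}, 12:3519--3553, 2018.

\end{thebibliography}

\end{document}
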